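# WORST-CASE RATES ON QUADRATIC FUNCTIONS FOR VARIABLE METRIC UPDATES THAT USE THE PRECEDING ITERATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We determine how fast the variable metric (VM) updates of Vlček and Lukšan [10], [11] converge on strictly convex quadratic functions, in the worst case over all dimensions. With full memory and a well-scaled initial matrix, they keep a square-root dependence on the condition number under any Wolfe line search, although they do not reproduce the conjugate gradient (CG) method. If the initial matrix is too large, they lose this property.

The iterations are $x_{k+1}=x_k+s_k\in\mathbb R^N$, where $s_k=t_kd_k$, $d_k=-H_kg_k$ and $g_k=\nabla f(x_k)$. The stepsizes satisfy the Wolfe conditions
$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{1}$$
where $f_k=f(x_k)$, $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. Index $k$ is usually dropped, and $k\pm1$ is written as $\pm$. The update introduced in [10] has a parameter $\sigma\in(-1,1)$ and reads
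$$\begin{gathered}H_+=(1-\sigma^2)(b/\bar b^2)\,\bar s\bar s^T+VHV^T,\qquad V=I-(1/\bar b)\,\bar s\bar y^T,\\ \bar s=s-\sigma\sqrt{b/b_-}\,s_-,\qquad \bar y=y-\sigma\sqrt{b/b_-}\,y_-,\qquad \bar b=\bar s^Ty .\end{gathered}\tag{2}$$

For $\sigma=0$ this is the BFGS update. With exact line search on a quadratic function, it generates the CG iterates, as does the Broyden class, see [2], [4], [9]. For $\sigma\ne0$ the update lies outside that class. The limited-memory experiments in [10] favour $|\sigma|\le1/2$ and show deterioration as $|\sigma|\to1$. We ask how much of the CG rate survives when $\sigma\neq0$.

Let $f$ be a strictly convex quadratic function with Hessian matrix $G$. Let the eigenvalues of $H_0G$ lie in $[\mu,L]$, where $0<\mu\le1\le L$, and let $|\sigma_k|\le\bar\sigma<1$. We denote
$$\kappa=L/\mu,\qquad\omega=\bar\sigma^2,\qquad K=\min\left\{\kappa,\ \sqrt{\frac{\kappa\,(1+\omega L)}{1-\omega}}\right\}. \tag{3}$$
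We prove two results for the full-memory method.

- Under (1), $O(K\ln(1/\epsilon))$ iterations reduce the error by a factor $\epsilon\le 1/2$. The constant depends only on $\varepsilon_1$ and $\varepsilon_2$.
- For exact line search, $\bar\sigma>0$ and $\mu<1<L$, we find the worst-case convergence factor $r$ exactly. It lies strictly between the CG and steepest descent factors, and $1-r$ is of order $1/K$. Thus the order of the first bound cannot be improved for large $K$.

For fixed $\bar\sigma>0$, the quantity $K$ is of order $\sqrt\kappa$ if $L$ is bounded, and of order $\kappa$ if $\mu$ is bounded away from zero. By contrast, the BFGS iterates with exact line search do not depend on the scale of $H_0$.

The papers [10], [11] establish global convergence of limited-memory methods based on (2). For BFGS with (1), dimension-free factors of the form $1-c/\kappa$ are proved in [1], [6], for more general functions. Square-root rates for VM methods are usually obtained through equivalence with CG, which is not available here. We use the potential $g^T(G-\lambda H^{-1})^{-1}g$ instead. For $\sigma=0$ its recurrence is closely related to the Gauss–Radau error recurrences for CG, see [5], [8]. A different potential for CG is given in [7].

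Note that our results cover the full-memory method and its periodically restarted version. They do not cover Algorithm 3.1 of [10], which discards the oldest pair and rescales in every iteration.

Section 2 describes the algorithm and the potential. Wolfe line searches are treated in Section 3 and exact line search in Section 4. Section 5 gives the rate in closed form in two cases.

## 2. The class of methods on quadratic functions

**Assumption 2.1.** *The objective function is $f(x)=\frac12(x-x^*)^TG(x-x^*)$, matrices $G$ and $H_0$ are symmetric positive definite, and the eigenvalues of $H_0G$ lie in $[\mu,L]$, where $0<\mu\le1\le L$.*

**Algorithm 2.1**

*Data:* A bound $\bar\sigma\in[0,1)$ and line search parameters $\varepsilon_1,\varepsilon_2$.

*Step 0: Initiation.* Choose $x_0$ and $H_0$, and set $k=0$.

*Step 1: Line search.* If $g_k=0$, stop. Otherwise find $t_k$ satisfying (1) and set $x_{k+1}=x_k-t_kH_kg_k$.

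*Step 2: Parameter.* Choose any $\sigma_k\in[-\bar\sigma,\bar\sigma]$, with $\sigma_0=0$.

*Step 3: Update.* Define $H_{k+1}$ by (2), increase $k$ by one and return to Step 1.

The sign rule and the safeguard of [10] are admissible in Step 2. If the algorithm stops, we set all later values $f_k$ to zero.

The algorithm is invariant under the substitutions $x\to G^{1/2}(x-x^*)$ and $H\to G^{1/2}HG^{1/2}$. In all proofs we therefore take $G=I$ and $x^*=0$, so that $g=x$ and $y=s$. Let
$$u=s/|s|,\qquad\gamma=u^Tu_-,\qquad\bar u=u-\sigma u_-,\qquad\tilde b=\bar u^Tu=1-\sigma\gamma>0,$$
with $u_-=0$ for $k=0$. Then (2) becomes $H_+=\mathcal U(H)$, where
$$\mathcal U(M)=VMV+\frac{1-\sigma^2}{\tilde b^2}\,\bar u\bar u^T,\qquad V=I-\bar u\bar u^T/\tilde b. \tag{4}$$

Positive definiteness and the quasi-Newton condition in the next lemma are known from [10]. The formula for the inverse is what we need in addition.

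**Lemma 2.1.** *Let $M$ be symmetric positive definite, $Mu_-=u_-$ and $M_+=\mathcal U(M)$. Then $M_+-I=V(M-I)V$, matrix $M_+$ is positive definite, $M_+u=u$, and for every $v\in\mathbb R^N$*
$$v^TM_+^{-1}v=(u^Tv)^2+\min_{w\in v+\mathbb Ru}\left\{w^TM^{-1}w+\frac{(u_-^Tw-\sigma u^Tw)^2}{1-\sigma^2}-(u_-^Tw)^2\right\}. \tag{5}$$

*Proof.* Since $2\tilde b-|\bar u|^2=1-\sigma^2$, we have $\mathcal U(I)=I$, and hence $M_+-I=V(M-I)V$. Together with $Vu=\sigma u_-$, this gives $M_+u=u$.

Matrix $[V,\bar u]$ has rank $N$. So $M_+$ is positive definite, and the minimum norm formula gives
$$v^TM_+^{-1}v=\min\left\{\tilde w^TM^{-1}\tilde w+\frac{\tilde b^2\tau^2}{1-\sigma^2}\ :\ V\tilde w+\tau\bar u=v\right\}.$$
The feasible pairs are $\tilde w=v-h\bar u$, $\tilde b\tau=Y-\sigma X$, where $h\in\mathbb R$, $X=u_-^T\tilde w$ and $Y=u^Tv$. Put $w=v-hu$, so that $\tilde w=w+h\sigma u_-$. Then
$$\tilde w^TM^{-1}\tilde w=w^TM^{-1}w-(u_-^Tw)^2+X^2,\qquad X-\sigma Y=u_-^Tw-\sigma u^Tw.$$
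Now (5) follows from the identity
$$X^2+\frac{(Y-\sigma X)^2}{1-\sigma^2}=Y^2+\frac{(X-\sigma Y)^2}{1-\sigma^2}.\qquad\square$$

We denote
$$F=x^Tx=2f,\qquad p=x^THx,\qquad q=x^TH^2x,\qquad\alpha=p/q,\qquad\xi=u_-^Tx.$$
Thus $\alpha$ is the exact stepsize. For $\lambda\in\Omega=(0,\mu)\cup(L,\infty)$ we define
$$\psi=x^TH(H-\lambda I)^{-1}x,\qquad\chi=x^TH^2(H-\lambda I)^{-1}x=p+\lambda\psi .$$
In the original variables, $\psi$ is the potential mentioned in Section 1. The first assertion below is the analogue of Fletcher's eigenvalue bound for the convex Broyden class [3].

**Lemma 2.2.** *Let Assumption 2.1 hold. Then $\mu I\preceq H_k\preceq LI$ for all $k$. For $\lambda\in\Omega$ and any stepsize $t>0$,*
$$|\psi_+|=\min_{h\in\mathbb R}\ \operatorname{sgn}(1-\lambda)\,Q(h), \tag{6}$$
*where*
$$\begin{aligned}Q(h)&=(1-\lambda h)^2\psi+(\lambda h^2-\alpha)p+\frac{\xi_+^2+\lambda qR(h)}{1-\lambda},\\ R(h)&=\frac{\big(\gamma(h-1)-\sigma(h-\alpha)\big)^2}{1-\sigma^2}-\gamma^2(h-1)^2 .\end{aligned}$$

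*Proof.* Put $M_k=(H_k-\lambda I)/(1-\lambda)$. Matrix $M_0$ is positive definite, and $M_k-I=(H_k-I)/(1-\lambda)$. By Lemma 2.1 and induction, $M_+=\mathcal U(M)$ and all $M_k$ are positive definite. Letting $\lambda$ tend to $\mu$ and to $L$ gives the bounds on $H_k$. They also show that $\psi$ and $\chi$ have the sign of $1-\lambda$.

Since $u=-Hx/\sqrt q$ and $Hu_-=u_-$, we have
$$\xi=-\gamma\sqrt q,\qquad\xi_+=\sqrt q\,(t-\alpha),\qquad F_+=F-\alpha p+\xi_+^2. \tag{7}$$
Apply (5) to $v=x_+$. The admissible vectors are $w=x-hHx$, $h\in\mathbb R$. They satisfy $u^Tw=\sqrt q\,(h-\alpha)$, $u_-^Tw=\sqrt q\,\gamma(h-1)$ and
$$w^TM^{-1}w=x^TM^{-1}x+(1-\lambda)(h^2\chi-2h\psi).$$
Finally, $\psi=F+\frac{\lambda}{1-\lambda}x^TM^{-1}x$, and the same relation holds for $\psi_+$. Substituting these expressions and $\chi=p+\lambda\psi$ gives (6). $\square$

The bounds on $H$, the Cauchy–Schwarz inequality and $Hu_-=u_-$ imply
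$$\mu F\le p\le LF,\qquad 1/L\le\alpha\le1/\mu,\qquad\alpha p\le F,\qquad\xi^2\le\min(F,p). \tag{8}$$

## 3. Global convergence rate

Let $\nu=1-\max(\varepsilon_2,1-2\varepsilon_1)^2>0$. If all line searches are exact, we may take $\nu=1$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $K$ be given by (3). Then Algorithm 2.1 satisfies, for every dimension $N$ and all $k\ge1$,*
$$f_k\le f_0\exp\left(-\frac{\nu}{14}\min\left\{\frac kK,\frac{k^2}{K^2}\right\}\right). \tag{9}$$

*Proof.* Conditions (1) mean that $1-\varepsilon_2\le t/\alpha\le2(1-\varepsilon_1)$. By (7),
$$\xi_+^2\le(1-\nu)\alpha p. \tag{10}$$
Hence $F_+\le F-\nu\alpha p\le(1-\nu/\kappa)F$, which proves (9) if $K=\kappa$.

Suppose that $K<\kappa$. Then $K^2=\kappa(1+\omega L)/(1-\omega)$, and $K^2<\kappa^2$ gives $\mu\omega<1-\omega$. Thus $\mu=\mu\omega+\mu(1-\omega)\le2(1-\omega)$. Fix $\vartheta\in(0,1]$ and put
$$\lambda=\frac{\nu\mu\vartheta^2}{21},\qquad\delta=\frac{2\lambda}{(1-\lambda)(1-\omega)},\qquad\eta=\frac{\nu\vartheta}{12K},\qquad h=\frac\eta\lambda .$$
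Then
$$\frac{2\lambda}{1-\lambda}\le\delta\le\frac{2.1\,\lambda}{1-\omega}\le\frac\nu5,\qquad\eta\le\frac1{12}.$$

We estimate the terms of $Q(h)$. Since $h>0$, relations (7) and (8) give
$$\frac{\lambda qR(h)}{1-\lambda}\le\delta\big(\xi^2(h^2+1)+\omega q(h^2+\alpha^2)\big)\le\delta\xi^2+\delta\alpha p+\delta(1+\omega L)h^2p .$$
The total coefficient of $p$ in the terms containing $h^2$ is
$$\big(\lambda+\delta(1+\omega L)\big)h^2\le\frac32\,\delta(1+\omega L)h^2\le\frac{3.15\,\eta^2K^2}{\lambda\kappa}\le\frac{\nu}{2L}\le\frac{\nu\alpha}2 .$$
Put $\Psi=\psi+\delta\xi^2$. Using (6), (10) and $1/(1-\lambda)\le1+\delta/2$, we obtain
$$\Psi_+\le(1-\eta)^2\psi+\delta\xi^2+\Big[-1+\frac\nu2+\delta+\Big(1+\frac32\delta\Big)(1-\nu)\Big]\alpha p .$$
The bracket is at most $-\nu/2+5\delta/2\le0$. Moreover, $\xi^2\le F\le\psi$ gives $\psi\ge5\Psi/6$. Therefore
$$\Psi_+\le\Psi-(2-\eta)\eta\psi\le\Big(1-\frac32\eta\Big)\Psi=\Big(1-\frac{\nu\vartheta}{8K}\Big)\Psi .$$

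We have $F_k\le\Psi_k$ and $\Psi_0=\psi_0\le F_0/(1-\lambda/\mu)\le F_0\exp(\nu\vartheta^2/20)$. Consequently
$$F_k\le F_0\exp\Big(\frac{\nu\vartheta^2}{20}-\frac{\nu\vartheta k}{8K}\Big).$$
Choose $\vartheta=\min(1,k/K)$. Then $\vartheta^2\le\vartheta k/K$, and (9) follows from $1/8-1/20>1/14$. $\square$

Since (9) has no constant in front of the exponential, it can be applied cycle by cycle to a restarted method. For $H_0=\zeta I$, such a method can be run by the recurrences used in [10], with at most $m$ stored pairs of vectors.

**Corollary 3.1.** *Let Assumption 2.1 hold, let $0<\epsilon<1$, and restart Algorithm 2.1 with the same matrix $H_0$ after every $m$ iterations. Then $f_k\le\epsilon f_0$ after at most*
$$m+\frac{14}\nu\max\Big\{K,\frac{K^2}m\Big\}\ln\frac1\epsilon$$
*iterations.*

If $\omega L$ and $1/(1-\omega)$ are bounded, the maximum here is $O(\sqrt\kappa+\kappa/m)$.

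## 4. Exact line search

In this section $t_k=\alpha_k$, which satisfies (1). We assume that $0<\bar\sigma<1$ and $\mu<1<L$. For $\alpha\in[1/L,1/\mu]$ and $\lambda\in\bar\Omega=[0,\mu]\cup[L,\infty)$ we define
$$z=\alpha\lambda,\qquad e=\alpha(1-\lambda)(1-\omega),\qquad T=e+\omega(1-z),\qquad J=\sqrt{ze/T},$$
$$U(\lambda,\alpha)=\frac{|1-z|}{1+J},\qquad r=\max_{\alpha\in[1/L,\,1/\mu]}\ \min_{\lambda\in\bar\Omega}\ U(\lambda,\alpha). \tag{11}$$
The numbers $e$ and $T$ have the sign of $1-\lambda$, and so does $1-z$ unless it vanishes. Hence $0<e/T\le1$ and
$$|1-\sqrt z|\le U\le|1-z|. \tag{12}$$
In particular, $U$ is continuous and the extrema in (11) are attained.

**Theorem 4.1.** *Let $0<\bar\sigma<1$ and $0<\mu<1<L$. Let $E_k$ be the supremum of $f_k/f_0$ for Algorithm 2.1 with exact line search, taken over all dimensions, all data satisfying Assumption 2.1 and all choices in Step 2. There are constants $c_1,c_2>0$, depending only on $\bar\sigma,\mu,L$, such that*
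$$c_1r^{2k}\le E_k\le c_2r^{2k},\qquad k\ge1. \tag{13}$$
*The lower bound holds for a problem of dimension $k+1$ and every choice with $|\sigma_j|=\bar\sigma$, $j\ge1$. Moreover,*
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<r<\frac{\kappa-1}{\kappa+1},\qquad\frac1{29K}\le1-r\le\frac{12}K. \tag{14}$$

The proof uses three lemmas. The first shows that each step contracts the potential by a factor that depends on the iterate only through the stepsize.

**Lemma 4.1.** *For $\lambda\in\Omega$ we have $|\psi_+|\le U(\lambda,\alpha)^2|\psi|$. If $|\sigma|=\bar\sigma$, then*
$$\psi_+=\frac{T\,(\psi-\alpha\chi)}{\omega+e\chi/p}. \tag{15}$$
*In the first iteration, $\psi_1=p_0(\psi_0/\chi_0-\alpha_0)$.*

*Proof.* Here $\xi=\xi_+=\gamma=0$. Thus $R(h)\le\omega(h-\alpha)^2/(1-\omega)$, with equality if $|\sigma|=\bar\sigma$. Replacing $R$ by this bound in (6) replaces $Q$ by
$$\bar Q(h)=(1-\lambda h)^2\psi+p\,B(h),\qquad B(h)=\lambda h^2-\alpha+\lambda\omega(h-\alpha)^2/e .$$
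Choose $h$ so that $1-\lambda h=v$, where $v=(1-z)/(1+J)$. Then $\lambda h=z+Jv$, and $1-z=(1+J)v$ gives
$$\lambda B(h)=J^2v^2+z(J-1)v+\omega J^2v^2/e,\qquad(1-z)\lambda B(h)=v^2\,(J^2T/e-z)=0 .$$
Since $z\ne1$, we get $\bar Q(h)=U^2\psi$, which proves the inequality.

To compute the extremal value, write
$$\bar Q(\alpha+h)=(1-z-2\lambda h)(\psi-\alpha\chi)+\lambda h^2(\chi+\omega p/e).$$
Its stationary point is $h=(\psi-\alpha\chi)/(\chi+\omega p/e)$. Substituting this value and using $\lambda(\psi-\alpha\chi)=(1-z)\chi-p$ gives (15). The same calculation with $\omega=0$ gives $\psi_1$. $\square$

**Lemma 4.2.**

*(a) For $\lambda\in\Omega$, the function $\ln U$ is concave in $\ln\alpha$. It decreases in $\alpha$ if $\lambda<\mu$ and increases if $\lambda>L$.*

*(b) We have $0<r<1$. There is $\alpha^*\in(1/L,1/\mu)$ for which the minima of $U(\cdot,\alpha^*)$ over $[0,\mu]$ and over $[L,\infty)$ are equal. Whenever these two minima are equal for some $\alpha$, their value is $r$.*

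*(c) Let $\alpha\in(1/L,1/\mu)$, $\hat r\in(0,1)$ and $D=1-z+\hat r^2(e+\omega)/T$. Both minima equal $\hat r$ if and only if*
$$\min_{\lambda\in[0,\mu]}D=2\hat r,\qquad\max_{\lambda\in[L,\infty)}D=-2\hat r. \tag{16}$$

*Proof.* (a) Let primes denote derivatives with respect to $\ln\alpha$, and put $v=T'/T=1-\omega/T$. Then $v'=v(1-v)$ and $(\ln J)'=1-v/2$, so
$$(\ln(1+J))''=\frac J{1+J}\left[\frac{(1-v/2)^2}{1+J}-\frac{v(1-v)}2\right].$$
This is nonnegative if $v\notin(0,1)$. If $0<v<1$, then $T>0$, so $\lambda<\mu$ and $J\le1$. The bracket is again nonnegative, because $(1-v/2)^2\ge v(1-v)$. Since $(\ln|1-z|)''=-z/(1-z)^2$, concavity follows.

If $\lambda<\mu$, then $v<1$, so $J$ increases while $1-z$ decreases. If $\lambda>L$, then $v>1$ and $(\ln(1+J))'<1/2<(\ln(z-1))'$.

(b) Both minima are continuous in $\alpha$. The first is nonincreasing and vanishes only at $1/\mu$. The second is nondecreasing and vanishes only at $1/L$. So they cross, and the value at any crossing is the maximum in (11). Finally, $r\le1-\alpha^*\mu<1$.

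(c) From $1-J^2=(1-z)(e+\omega)/T$ we get
$$|1-z|\,\big(\operatorname{sgn}(1-\lambda)D-2\hat r\big)=(|1-z|-\hat r)^2-\hat r^2J^2=(1+J)(U-\hat r)\big(|1-z|-\hat r+\hat rJ\big).$$
It suffices to show that the last factor is positive on $\bar\Omega$ under either condition. This is clear if $U\ge\hat r$ on $\bar\Omega$. If (16) holds, the middle expression is nonnegative. As $J>0$ for $\lambda>0$, the function $|1-z|-\hat r$ then has no zero in $\bar\Omega$. It is positive at $\lambda=0$ and for large $\lambda$, hence on all of $\bar\Omega$. $\square$

Next we construct a spectral distribution that reproduces itself under (15).

**Lemma 4.3.** *Let $\alpha=\alpha^*$. There is a probability measure $\Phi$ on $[\mu,L]$ with infinite support such that $\int\tau\,d\Phi(\tau)=1/\alpha$ and the functions*
$$W(\lambda)=\int\frac{d\Phi(\tau)}{\tau-\lambda},\qquad X(\lambda)=1+\lambda W(\lambda)=\int\frac{\tau\,d\Phi(\tau)}{\tau-\lambda}$$
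*are finite at $\mu$ and $L$ and satisfy*
$$\frac{T\,(W-\alpha X)}{\omega+eX}=r^2W. \tag{17}$$

*Proof.* Take $\hat r=r$ in the definition of $D$, and regard $e$, $T$, $D$ as functions of complex $\lambda$. With $\theta=\sqrt{\omega+\alpha(1-\omega)}>\bar\sigma$ we have
$$T=\theta^2-\alpha\lambda,\qquad D=T+\beta+c^2/T,\qquad\beta=1-\theta^2+r^2(1-\omega),\qquad c=r\bar\sigma\theta. \tag{18}$$

*Location of the support.* By (16), $D$ takes the value $2r$ at some $T>0$ and the value $-2r$ at some $T<0$. Therefore
$$0\le2r-\beta-2c=(\theta-r\bar\sigma)^2-(1-r)^2,\qquad0\le2r+\beta-2c=(1+r)^2-(\theta+r\bar\sigma)^2 .$$
Equivalently, $|\theta-1|\le r(1-\bar\sigma)$, and the two expressions cannot both vanish.

It follows that the quartic polynomial $P(\lambda)=T^2(D^2-4r^2)$ has real zeros $l_1\le l_2<l_3\le l_4$. The interval $[l_1,l_2]$ is the set where $T>0$ and $D\le2r$, and it contains the point where $T=c$. The interval $[l_3,l_4]$ is the set where $T<0$ and $D\ge-2r$, and it contains the point where $T=-c$. We call such an interval a band if it has positive length. There is at least one band.

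At $\lambda=0$ we have $T=\theta^2>c$ and $D=1+r^2>2r$, so $l_1>0$. At $\lambda=1$ we have
$$|T|=\frac{\omega|1-\theta^2|}{1-\omega}\le\frac{r\bar\sigma^2(1+\theta)}{1+\bar\sigma}<c,\qquad P=\omega^2\big((1-\alpha)^2-r^2\big)^2\ge0,$$
so $l_2\le1\le l_3$. By (16), the interior of a band does not meet $\bar\Omega$. Hence the bands lie in $[\mu,L]$.

*The measure.* Using principal square roots, put
$$S=\alpha^2\prod_{i=1}^4(\lambda-l_i)^{1/2},\qquad Y=\frac{TD-S}{2r^2}=\frac{2T^2}{TD+S},\qquad X=\frac{Y-\omega}e .$$
Then $S^2=P$, and $S$ and $Y$ are analytic off the bands. The function $X$ has the following properties.

- As $\lambda\to\infty$, we have $Y\to1$ and $X\sim-1/(\alpha\lambda)$.
- Since $S(0)=\theta^2(1-r^2)$, we have $Y(0)=\theta^2$ and $X(0)=1$.
- The boundary values of $S$ from above are $-i\sqrt{-P}$ on $(l_1,l_2)$, where $e>0$, and $i\sqrt{-P}$ on $(l_3,l_4)$, where $e<0$. In both cases $\operatorname{Im}X=\sqrt{-P}/(2r^2|e|)>0$.
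- Since $S(1)=-\sqrt{P(1)}$, we have $Y(1)=\omega\max\{(1-\alpha)^2/r^2,\,1\}\ge\omega$. If $1$ is an endpoint of a band, then $Y(1)=\omega$ and $X=O(|\lambda-1|^{-1/2})$. Otherwise $X$ has at most a simple pole at $1$.

By Cauchy's formula, $X(\lambda)=\int\tau\,d\Phi(\tau)/(\tau-\lambda)$. Here the nonnegative measure $\tau\,d\Phi$ has density $\sqrt{-P}/(2\pi r^2|e|)$ on the bands and mass $(Y(1)-\omega)/(\alpha(1-\omega))$ at $1$. The first two properties give $\int\tau\,d\Phi=1/\alpha$ and $\int d\Phi=1$. The integrals at $\mu$ and $L$ are finite, because $e\ne0$ there and the density vanishes at least like a square root at any band edge other than $1$.

*The identity.* We have $e\lambda W=Y-\omega-e$ and $e\lambda(W-\alpha X)=(1-z)Y-T$. Thus
$$e\lambda\big[r^2WY-T(W-\alpha X)\big]=r^2Y^2-TDY+T^2=0 .$$
Since $Y=\omega+eX$, this is (17). $\square$

*Proof of Theorem 4.1.* We may assume $G=I$ and $x^*=0$ as before.

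*Upper bound in (13).* Let $\lambda_1\in(0,\mu]$ and $\lambda_2\ge L$ satisfy $U(\lambda_i,\alpha^*)=r$. For $k\ge2$, let $\bar\alpha$ be the geometric mean of $\alpha_1,\dots,\alpha_{k-1}$. Lemma 4.1, Lemma 4.2(a) and Jensen's inequality give
$$|\psi_k|\le U(\lambda,\bar\alpha)^{2k-2}\,|\psi_1|,\qquad\lambda\in\Omega .$$

If $\bar\alpha\ge\alpha^*$, take $\lambda<\mu$. Then $U(\lambda,\bar\alpha)\le U(\lambda,\alpha^*)$ and $F_k\le\psi_k$. Also $\psi_0/\chi_0\le1/\lambda$, so $\psi_1\le p_0/\lambda\le LF_0/\lambda$. Letting $\lambda\to\lambda_1$ gives $F_k\le(L/\lambda_1)r^{2k-2}F_0$.

If $\bar\alpha<\alpha^*$, take $\lambda>L$. Again $U(\lambda,\bar\alpha)\le U(\lambda,\alpha^*)$, and now $F_k\le(\lambda/\mu)|\psi_k|$. Since $\psi_1\le0<\psi_0/\chi_0$, we have $|\psi_1|\le\alpha_0p_0\le F_0$. Letting $\lambda\to\lambda_2$ gives $F_k\le(\lambda_2/\mu)r^{2k-2}F_0$.

As $F_1\le F_0$, we may take $c_2=r^{-2}\max(L/\lambda_1,\lambda_2/\mu)$.

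*Lower bound in (13).* Let $\tau_i\in(\mu,L)$ and $w_i>0$, $1\le i\le k$, be the nodes and weights of the $k$-point Gauss rule for $\Phi$. This rule is exact for polynomials of degree at most $2k-1$. By the Hermite remainder formula, it does not exceed the integral of a function whose derivative of order $2k$ is nonnegative on $(\mu,L)$, see [5]. Hence
$$\sum_i\frac{\tau_iw_i}{\tau_i-\mu}\le X(\mu),\qquad\sum_i\frac{\tau_iw_i}{L-\tau_i}\le|X(L)| .$$
Choose $\delta>0$, independently of $k$, so that $\delta^2\le\mu$, $\delta^2X(\mu)\le1-\mu$ and $\delta^2|X(L)|\le L-1$. Put $A=\operatorname{diag}(\tau_i)$, $v=(\sqrt{\tau_iw_i})_{i=1}^k$ and
$$H_0=\begin{pmatrix}1&\delta v^T\\ \delta v&A\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\-\delta A^{-1}v\end{pmatrix}.$$
Taking Schur complements shows that $\mu I\preceq H_0\preceq LI$. Moreover, $F_0\le1+\delta^2/\mu\le2$.

Since $H_0x_0=(1-\delta^2,0,\dots,0)^T$, the first iteration annihilates the first component of $x_0$ and gives $H_1=\operatorname{diag}(1,A)$. Thus
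$$\psi_1(\lambda)=\delta^2\sum_i\frac{w_i}{\tau_i-\lambda}.$$

Expand $\psi=-\sum_{i\ge0}m_i\lambda^{-i-1}$ at infinity, so that $m_0=p$ and $m_1=q$. With $\alpha=m_0/m_1$ and $\chi=p+\lambda\psi$, formula (15) defines a map $\psi\mapsto\psi_+$ that is positively homogeneous of degree one. Its denominator tends to $1$ at infinity. Comparing powers of $\lambda$ shows that $m_i^+$ depends only on $m_0,\dots,m_{i+2}$. By Lemma 4.3, this map sends $W$ to $r^2W$.

The first $2k$ coefficients of $\psi_1$ agree with those of $\delta^2W$. By induction, for $1\le j\le k$, the first $2(k-j)+2$ coefficients of $\psi_j$ agree with those of $\delta^2r^{2j-2}W$. In particular, $p_j=\delta^2r^{2j-2}>0$, so the algorithm does not stop, and
$$\frac{F_k}{F_0}\ge\frac{p_k}{2L}=\frac{\delta^2}{2Lr^2}\,r^{2k}.$$

*Bounds (14).* Both inequalities in (12) are strict when $z\neq0,1$. The choice $\alpha=4/(\sqrt L+\sqrt\mu)^2$ therefore gives $r>(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Also
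$$r<\min(1-\alpha^*\mu,\ \alpha^*L-1)\le\frac{\kappa-1}{\kappa+1}.$$
Comparing (13) with (9) for $\nu=1$ and $k\to\infty$ gives $r\le\exp(-1/(28K))$. Since $K\ge1$, this yields $1-r\ge1/(29K)$.

The last inequality is trivial if $\kappa\le12$. Otherwise take $\alpha=4/L$. For $\lambda\ge L$, (12) gives $U\ge1$. For $\lambda\le\mu$ we have $z\le4/\kappa\le1/2$ and $e\le4(1-\omega)/L$, so
$$\frac eT\le\frac{8(1-\omega)}{8(1-\omega)+\omega L}\le\frac{16(1-\omega)}{1+\omega L}.$$
Hence $J\le8/K$ and $U\ge1-z-J\ge1-12/K$. $\square$

## 5. Explicit rates

The factor $r$ has a closed parametric form when one end of $[\mu,L]$ is close to $1$. For $H_0=\zeta I$, these are the cases in which $1/\zeta$ is close to the largest or to the smallest eigenvalue of $G$. For $\rho\in(-1,1)$ we put
$$\Lambda(\rho)=\frac{(1+\bar\sigma)\big(\sqrt{1-\rho\bar\sigma}-\rho\sqrt{1-\bar\sigma}\big)^2}{(1+\rho)\big(1+\bar\sigma+\rho(1-\bar\sigma)\big)},\qquad\Lambda_1(\rho)=1+\frac{\rho\bar\sigma(1-\bar\sigma)}{1+\bar\sigma+\rho(1-\bar\sigma)} .$$
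The function $\Lambda$ decreases from $\infty$ to $0$, and $\Lambda(0)=1$.

**Theorem 5.1.** *Let $0<\bar\sigma<1$ and let $r$ be the factor of Theorem 4.1.*

*(a) If $\mu=\Lambda(\rho)$ with $0<\rho<1$, and $1<L\le\Lambda_1(\rho)$, then $r=\rho$. In this range, for fixed $\bar\sigma$,*
$$1-r\sim\frac4{2-\bar\sigma}\sqrt{\frac{1-\bar\sigma}{1+\bar\sigma}}\ \sqrt\mu\qquad(\mu\to0).$$

*(b) If $L=\Lambda(\rho)$ with $-1<\rho<0$, and $\Lambda_1(\rho)\le\mu<1$, then $r=-\rho$. In this range, for fixed $\bar\sigma$,*
$$1-r\sim\frac{(1+\bar\sigma)\big(1+\sqrt{1-\bar\sigma^2}\big)}{\bar\sigma L}\qquad(L\to\infty).$$

*Proof.* Put $\theta=1+\rho(1-\bar\sigma)$, $\alpha=(\theta^2-\omega)/(1-\omega)$ and $\hat r=|\rho|$. Then
$$\alpha\Lambda=\big(\sqrt{1-\rho\bar\sigma}-\rho\sqrt{1-\bar\sigma}\big)^2,\qquad\alpha\Lambda_1=\theta(1+\rho).$$
Both $\alpha-1$ and $1-\alpha\Lambda$ have the sign of $\rho$, so $\alpha\in(1/L,1/\mu)$ in both cases.

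Formula (18), with $\hat r$ in place of $r$, gives
$$D+2\rho=\frac{(T+\rho\bar\sigma\theta)^2}T,\qquad D-2\rho=\frac{(T-T_1)(T-T_2)}T,\qquad T_{1,2}=\rho\big(1\pm\sqrt{1-\bar\sigma\theta}\big)^2,$$
where $1-\bar\sigma\theta=(1-\bar\sigma)(1-\rho\bar\sigma)$. Direct substitution shows that $T=-\rho\bar\sigma\theta$ at $\lambda=\Lambda_1$. At $\lambda=\Lambda$ we get $T=T_1$, the root of larger modulus.

In case (a), it follows that $D\ge2\rho$ on $[0,\mu]$ with equality at $\mu$, and $D\le-2\rho$ on $[L,\infty)$ with equality at $\Lambda_1$. In case (b), $D\ge-2\rho$ on $[0,\mu]$ with equality at $\Lambda_1$, and $D\le2\rho$ on $[L,\infty)$ with equality at $L$. Thus (16) holds, and $r=|\rho|$ by Lemma 4.2. The asymptotic formulas follow by expanding $\Lambda$ at $\rho=\pm1$. $\square$

Table 1 evaluates the two asymptotic formulas. Row (a) gives the limit of $2\sqrt\mu/(1-r)$, which is the worst-case cost relative to CG when $L$ approaches $1$. Row (b) gives the limit of $2/(L(1-r))$, which is the worst-case cost relative to steepest descent when $\mu$ approaches $1$.

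| $\bar\sigma$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| (a) relative to CG | 1.05 | 1.16 | 1.30 | 1.55 | 2.40 | 7.12 |
| (b) relative to steepest descent | 0.09 | 0.24 | 0.36 | 0.48 | 0.66 | 0.87 |

**Tab. 1:** Asymptotic worst-case cost with exact line search.

In case (a), the range $|\sigma|\le1/2$ recommended in [10] costs at most about 30 percent in the worst case, while the cost grows without bound as $\bar\sigma\to1$. In case (b), every fixed $\bar\sigma>0$ reduces the worst-case rate to the order of steepest descent. These statements concern exact line search, and they do not explain the gains observed in [10] with inexact searches.
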